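# Stability in sparse linear models: cycles and global convergence of robust approximate message passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust approximate message passing (RAMP) was designed to compute and analyze $\ell_1$-penalized M-estimators when $n/p\to\delta$. We ask what long-run behavior its state evolution can have, and which error distributions produce each kind. For the absolute deviation loss we give a necessary and sufficient condition on the errors for convergence under all signals and admissible thresholds. Unimodal errors satisfy it. For errors with a gap at zero, the mean squared error can cycle with any period, although the problem is convex and the design is Gaussian. With $s$ nonzero coefficients, $s/p$ small, and a threshold of $\sqrt{2\beta\log(p/s)}$ standard deviations, the period is $\lceil 2/\beta\rceil$. Period three also occurs without a penalty, for a smooth and strongly convex loss. When the state evolution does converge, the absolute deviation and quantile iterates converge if and only if they select, asymptotically, no more variables than the true model contains. Finally, we give a data-driven modification of RAMP that converges from zero to the penalized M-estimator. It covers the Huber, absolute deviation and quantile losses, every sparse signal distribution, and every error distribution with finite variance and no atom at zero.

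## 1. Introduction

The efficiency theory of robust regression goes back to Huber (1973). It changes when the number of parameters is proportional to the sample size, because the residuals then contain an additional Gaussian component (El Karoui et al., 2013; Donoho and Montanari, 2016). Approximate message passing (AMP), introduced by Donoho, Maleki and Montanari (2009), tracks the variance of this component by a scalar recursion called state evolution.

We consider the linear model
$$Y=Ax_0+W,\qquad A\in\mathbb R^{n\times p},\tag{1}$$
where $x_0$ has $s$ nonzero entries, and the penalized M-estimator
$$\hat x(\lambda)\in\arg\min_x\ \sum_{i=1}^n\rho(Y_i-A_i^Tx)+\lambda\|x\|_1 .\tag{2}$$

For the square loss, Bayati and Montanari (2012) proved that the state evolution map is increasing and concave, and that AMP started from zero converges to the Lasso. Donoho and Montanari (2016) treated smooth, strongly convex losses without a penalty. Their convergence proof starts the algorithm at a fixed point of the state evolution. Bradic (2016) proposed RAMP, which allows both the $\ell_1$ penalty and a non-differentiable loss. Its distinctive feature is that the average slope of the score is set to $s/n$. Zhou, Claeskens and Bradic (2020) extended RAMP to composite and averaged estimators. Huang (2020) used a related iteration to study the risk of (2), and Li and Wei (2024) gave finite-sample approximations for robust AMP.

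The limiting risk of (2) is now known without reference to any algorithm (Thrampoulidis, Abbasi and Hassibi, 2018; Bellec and Koriyama, 2023). Less is known about the dynamics. Failures of AMP have been traced to designs with nonzero mean (Caltagirone, Krzakala and Zdeborová, 2014) and to nonconvex penalties (Sakata and Xu, 2018). Neither is present here. We ask whether *the error distribution alone* can prevent convergence, what happens instead, and whether one algorithm can converge for all error distributions.

We obtain four results.

1. For the absolute deviation loss, a monotonicity condition on the errors is necessary and sufficient for global convergence of the state evolution (Theorem 1).
2. For errors with a gap at zero, the algorithm started from zero can cycle with any period. The state evolution map can be chaotic in the sense of Li and Yorke (Theorem 2 and Corollary 1).
3. When the state evolution converges, the size of the selected model determines whether the iterates converge (Theorem 3).
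4. Two changes give convergence from zero to (2): keep a prescribed number of coordinates, and add noise whenever the residual variance falls too fast (Theorem 4).

To our knowledge, these give the first examples of cycles in the state evolution of convex robust regression. We also know of no earlier proof that an AMP iteration started from zero converges to (2) for non-smooth losses and general errors. The stability criterion in Theorem 3 is of the de Almeida–Thouless type, and its proof adapts the correlation recursion of Bolthausen (2014). What is specific to RAMP is its interpretation as a count of variables and the identification of the limit.

These results correct some earlier statements. Lemma 4 and Theorem 2 of Bradic (2016), numbered as in the 2015 arXiv version, assert monotone convergence of the state evolution and convergence of RAMP to (2). Both fail in general. So does the monotonicity of the variance map, listed as an observation in Section 3.2 of the arXiv version of Donoho and Montanari (2016). Their formula for the asymptotic variance is not affected.

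We write $\langle u\rangle$ for the average of the entries of $u$, and apply scalar functions coordinatewise. The soft threshold is $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$. The variable $Z$ is standard normal and independent of everything else, and
$$\Gamma(\alpha)=\mathbb E(|Z|-\alpha)_+^2 .$$
We denote by $\mathrm{AMSE}(x)$ the limit in probability of $p^{-1}\|x-x_0\|_2^2$. Except in Proposition 1, $n$ tends to infinity before the iteration number $t$ does.

Section 2 describes the losses and our conditions, and Section 3 the algorithm. Section 4 classifies its behavior. Section 5 treats the convergent version, and Section 6 gives two numerical examples. The proofs are in Section 7.

## 2. Robust Losses and Their Effective Scores

For a convex loss $\rho$ and $b>0$, define the proximal map and the effective score by
$$\mathrm{Prox}(z,b)=\arg\min_x\{b\rho(x)+\tfrac12(x-z)^2\},\qquad \Phi(z;b)=z-\mathrm{Prox}(z,b).$$
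Thus $\Phi(z;b)/b\in\partial\rho(\mathrm{Prox}(z,b))$. A prime on $\Phi$ denotes the derivative in $z$. We also use the Moreau envelope $\rho_\chi(z)=\min_x\{\rho(x)+(x-z)^2/(2\chi)\}$, with $\rho_0=\rho$.

**Example 1 (Absolute deviation loss).** For $\rho(x)=|x|$, the score $\Phi(z;b)$ is $z$ clipped to $[-b,b]$. For $\chi>0$, the envelope $\rho_\chi$ is a multiple of the Huber loss with parameter $\chi$.

**Example 2 (Quantile loss).** At level $a\in(0,1)$, the score is $z$ clipped to $[-b(1-a),ba]$. As in Example 1, $\Phi'$ takes only the values 0 and 1.

We assume the following throughout.

**Condition (R).** The loss $\rho$ is convex and $L$-Lipschitz, and 0 is its only minimizer. It is differentiable away from 0, and $\rho'$ is concave on $(0,\infty)$ and convex on $(-\infty,0)$.

This says that the curvature decreases away from the origin. It covers both examples and the Huber, pseudo-Huber and log-cosh losses.

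**Condition (D).** The errors are i.i.d. and independent of $A$. A generic error, also written $W$, satisfies $\mathbb EW^2<\infty$ and $\mathbb P(W=0)=0$.

**Condition (A).** The entries of $A$ are i.i.d. $\mathcal N(0,1/n)$, and $n/p\to\delta\in(0,\infty)$. The vector $x_0$ is deterministic. Its empirical law converges in the quadratic Wasserstein distance to the law of a variable $X$ with $\omega=\mathbb P(X\ne0)\in(0,1)$.

Fix a slope $\kappa\in(0,1)$ and put $G(z;b)=\Phi(z;b)/\kappa$. The choice in Bradic (2016) is $\kappa=\omega/\delta$, which corresponds to $s/n$.

**Lemma 1.**

(i) *The score $\Phi(\cdot;b)$ is nondecreasing, 1-Lipschitz, and vanishes only at 0. It is $L$-Lipschitz in $b$. Both $|\Phi|$ and a version of $\Phi'$ are nondecreasing in $b$. For each $b$, this version is jointly continuous at $(z,b)$ for all but countably many $z$.*

(ii) *For $v>0$, the equation $\mathbb E\,\Phi'(W+\sqrt vZ;b)=\kappa$ has a unique root $b(v)$. The functions $b(v)$ and*
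$$\mathbb V(v)=\mathbb E\,G(W+\sqrt vZ;b(v))^2$$
*are continuous. Moreover, $\inf\mathbb V>0$ and*
$$v\le\mathbb V(v)\le\kappa^{-2}\big(\sqrt{\kappa v}+(\mathbb EW^2)^{1/2}\big)^2.\tag{3}$$

## 3. Robust Sparse Message Passing and Two Modifications

The algorithm starts from $x^0=0$ and repeats three steps.

**Adjusted Residuals.** Compute
$$\tilde z^t=Y-Ax^t+\frac{\|x^t\|_0}{n}\,G(z^{t-1};\hat b_{t-1}),\qquad z^t=\tilde z^t+\hat\nu_t\xi^t,\tag{4}$$
with $z^0=\tilde z^0=Y$. The $\xi^t$ are independent $\mathcal N(0,I_n)$ vectors. In the *plain* algorithm, $\hat\nu_t=0$.

**Effective Score.** Set $\hat b_t=\inf\{b>0:\langle\Phi'(z^t;b)\rangle\ge\kappa\}$.

**Estimation.** Set
$$h^t=x^t+A^TG(z^t;\hat b_t),\qquad x^{t+1}=\eta(h^t;\hat\theta_t).\tag{5}$$

The *proportional* threshold is $\hat\theta_t=\alpha\|G(z^t;\hat b_t)\|_2/\sqrt n$, with $\alpha>0$ unless stated otherwise. By **RAMP** we mean the plain algorithm with this threshold. Bradic (2016) also describes plug-in estimates of the slope; we use the slope equation itself. Taking $\alpha=0$ and $\kappa=1/\delta<1$ gives the algorithm of Donoho and Montanari (2016).

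We study two modifications.

* The *balanced* threshold is the $(\lfloor\kappa n\rfloor+1)$-th largest of the $|h_j^t|$. It requires $\kappa\delta<1$, which is automatic when $n\le p$. Thresholds that keep a fixed number of coordinates are familiar for the square loss (see Mousavi, Maleki and Baraniuk, 2018). Here that number is matched to the slope of the score.
* The *annealed* algorithm uses positive numbers $\epsilon_t\to0$ with $\sum_t\epsilon_t=\infty$, such as $\epsilon_t=1/t$, and sets
$$\hat\nu_t^2=\big(n^{-1}\|z^{t-1}\|_2^2-n^{-1}\|\tilde z^t\|_2^2-\epsilon_t\big)_+ .\tag{6}$$
This adds just enough noise to keep the mean square of the adjusted residuals from falling by more than $\epsilon_t$.

Neither modification uses $s$ or the distributions of $X$ and $W$.

## 4. Theoretical Considerations

### 4.1 Fixed points and model size

At a fixed point of the plain algorithm, with $\hat\pi=\|x\|_0/n$, equation (4) becomes
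$$Y-Ax=\mathrm{Prox}(z,b)+(1-\hat\pi/\kappa)\,\Phi(z;b).$$
Together with (5), this gives the optimality condition for (2) when $\hat\pi=\kappa$. Lemma 1 of Bradic (2016) obtains that equality by identifying the fitted sparsity with the true sparsity. The proportional threshold does not enforce it. When too many variables are selected, there is an obstruction that holds for all iterations at once.

**Proposition 1.** *Let $\rho(x)=|x|$ and $\varepsilon>0$. There is $c>0$ such that, for large $n$ and with probability at least $1-e^{-n}$, the following holds simultaneously for all $t$ and all thresholds:*
$$\|x^{t+1}\|_0\ge(\kappa+\varepsilon)n\quad\Longrightarrow\quad\|x^{t+1}-x^t\|_2\ge c\,\hat b_t\sqrt n .$$

Each selected variable imposes one equation on the score vector, while only about $\kappa n$ coordinates of that vector are unclipped.

### 4.2 State evolution and its cycles

Given $v>0$, put $\tau^2=\mathbb V(v)$. For the proportional threshold let $\theta=\alpha\tau$. For the balanced threshold let $\theta$ solve $\mathbb P(|X+\tau Z|>\theta)=\kappa\delta$. Define the continuous map
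$$\mathbb F(v)=\delta^{-1}\mathbb E\big(\eta(X+\tau Z;\theta)-X\big)^2 .$$
The state evolution starts at $\sigma_0^2=\mathbb EX^2/\delta$ and is given by
$$\sigma_{t+1}^2=\mathbb F(\sigma_t^2)\ \ \text{(plain)},\qquad \sigma_{t+1}^2=\max\{\mathbb F(\sigma_t^2),\ \sigma_t^2-\epsilon_{t+1}\}\ \ \text{(annealed)}.\tag{7}$$
Let $b_t,\tau_t,\theta_t$ be the values at $v=\sigma_t^2$. Put $\nu_0=0$ and $\nu_{t+1}^2=\sigma_{t+1}^2-\mathbb F(\sigma_t^2)$.

**Lemma 2.** *For fixed $t$, $(\hat b_t,\hat\theta_t,\hat\nu_t)\to(b_t,\theta_t,\nu_t)$ in probability. The empirical laws of $(W_i,z_i^0,\dots,z_i^t)$ and $(x_{0,j},h_j^0,\dots,h_j^t)$ converge in probability, in the quadratic Wasserstein distance, to the laws of*
$$(W,W+S_0,\dots,W+S_t)\quad\text{and}\quad(X,X+H_0,\dots,X+H_t).$$
*Here $(S_t)$ and $(H_t)$ are centered Gaussian sequences, independent of $W$ and $X$, with variances $\sigma_t^2$ and $\tau_t^2$. With $X^0=0$ and $X^{t+1}=\eta(X+H_t;\theta_t)$, their covariances for $t\ne u$ are*
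$$\mathbb ES_tS_u=\delta^{-1}\mathbb E(X^t-X)(X^u-X),\qquad \mathbb EH_tH_u=\mathbb E\,G(W+S_t;b_t)G(W+S_u;b_u).$$
*In particular, $\mathrm{AMSE}(x^t)=\delta(\sigma_t^2-\nu_t^2)$.*

For RAMP put $\gamma=\Gamma(\alpha)/\delta$. For the absolute deviation loss put $\mathbb V_\infty=\kappa^{-2}\mathbb E\min(Z^2,z_\kappa^2)$, where $\mathbb P(|Z|\le z_\kappa)=\kappa$.

**Theorem 1.** *Consider RAMP with $\rho(x)=|x|$.*

(i) *If $\gamma\mathbb V_\infty<1$, then $\mathbb F$ has exactly one fixed point. Otherwise it has none, and $\sigma_t\to\infty$.*

(ii) *Suppose that*
$$v\mapsto v\,\mathbb V(v)\quad\text{is nondecreasing}.\tag{8}$$
*Then, for all $X$ and $\alpha$ with $\gamma\mathbb V_\infty<1$, every orbit of $\mathbb F$ converges to the fixed point. If $|W|$ has a nonincreasing density, then (8) holds for every $\kappa$ and the convergence is monotone.*

(iii) *Suppose that (8) fails and $\delta<1$. Then for every $X$ with $\mathbb EX^2$ small enough, there is $\alpha>0$ for which $\mathbb F$ has a repelling fixed point and a cycle of period two.*

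Condition (8) involves only $\kappa$ and the error distribution. The next theorem describes the orbit of the algorithm itself when the errors have a gap.

**Theorem 2.** *Consider RAMP with $\rho(x)=|x|$, $\alpha\ge0$ and $\kappa\le1/2$. Assume $\mathbb P(|W|<d)=0$ for some $d>0$. Fix an integer $k\ge2$ and put $\ell_j=\gamma^j/\kappa^2$. There are constants $c_0,B>0$, depending only on $k$ and the law of $W$, with the following property. If*
$$\ell_{k-1}\ge1,\qquad \ell_k+\sigma_0^2\le\frac{c_0}{\log(1/\kappa)},\tag{9}$$
*then there are disjoint compact intervals $I_0<I_{k-1}<\dots<I_1$ in $(0,\infty)$ such that:*

(i) *$\sigma_0^2\in I_0$, and $\mathbb F$ maps $I_j$ into the interior of $I_{(j+1)\bmod k}$. Hence $\sigma_t^2\in I_{t\bmod k}$ for all $t$.*

(ii) *$I_j\subset[\ell_j/B,\,B\ell_j]$ for $1\le j<k$, and $I_0\subset[\min(\ell_k,\sigma_0^2)/B,\ B(\ell_k+\sigma_0^2)]$.*

(iii) *$\mathbb F$ has a point of least period $k$. If $k\ge3$, it has points of every least period and an uncountable Li–Yorke scrambled set.*

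The mechanism is as follows. When the estimate is accurate, almost no adjusted residuals lie near zero. To attain slope $\kappa$, the clipping level must reach across the gap. The rescaled score then has size $1/\kappa$, and the next estimate is far from $x_0$. Its error fills the gap with Gaussian noise. The error then shrinks by a factor of order $\gamma$ per step until the gap reappears.

When (i) holds, we say that the algorithm *cycles with period $k$*. An exact gap is not needed. Replacing $W$ by $W+\nu Z$ replaces $\mathbb F(v)$ by $\mathbb F(v+\nu^2)$, so the conclusions persist for small $\nu$. These errors have a smooth, positive density.

**Corollary 1.**

(i) *Let $\rho$ and $W$ be as in Theorem 2. Fix $\delta$, and fix $\beta\in(0,2)$ with $2/\beta$ not an integer. Let $\omega\to0$, with $\kappa=\omega/\delta$, $\alpha=\sqrt{2\beta\log(1/\omega)}$ and $\mathbb EX^2=o(1/\log(1/\omega))$. For small $\omega$, RAMP cycles with period $k=\lceil2/\beta\rceil$, and*
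$$\mathrm{AMSE}(x^t)=\omega^{\,j\beta-2+o(1)}\qquad\text{for } t\equiv j \ (\mathrm{mod}\ k),\quad 1\le j<k .$$

(ii) *Consider the state evolution of Donoho and Montanari, with $\sigma_0^2=1/\delta$, the strongly convex loss $\sqrt{x^2+\nu^2}+\nu x^2/2$, and errors $\frac12\mathcal N(-1,\nu^2)+\frac12\mathcal N(1,\nu^2)$. For large $\delta$ and $0<\nu<\nu_*(\delta)$, it cycles with period three. The mean squared error $\delta\sigma_t^2$ is of order $1,\delta^2,\delta$ for $t\equiv0,1,2\pmod 3$, respectively.*

Part (ii) is the only place where we use a loss outside Condition (R). It shows that cycles require neither a non-smooth loss nor the particular slope $s/n$.

### 4.3 Limits of the iterates

We say that the iterates *converge to the minimizers* of a function $\mathcal L$ if, for each $\varepsilon>0$ and every sufficiently large $t$,
$$\mathbb P\Big(\sup_{\hat x\in\arg\min\mathcal L}p^{-1}\|x^t-\hat x\|_2^2>\varepsilon\Big)\to0\qquad(n\to\infty).$$
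Let $\Delta(t,u)$ be the limit in probability of $p^{-1}\|x^t-x^u\|_2^2$.

**Theorem 3.** *Consider either threshold, with or without annealing. Suppose that $\sigma_t^2$ converges to a fixed point $\sigma^2>0$ of $\mathbb F$. Let $b,\tau,\theta$ be the corresponding parameters, and put*
$$\pi=\delta^{-1}\mathbb P(|X+\tau Z|>\theta),\qquad \Lambda=\pi\,\mathbb E\,G'(W+\sigma Z;b)^2 .$$
*Then $\Lambda\le\pi/\kappa$, with equality for the absolute deviation and quantile losses. Moreover:*

(i) *There is $q\in(0,1]$ such that*
$$\sup_{u>t}\big|\Delta(t,u)-2(1-q)\delta\sigma^2\big|\to0\qquad(t\to\infty),$$
*and $q=1$ if and only if $\Lambda\le1$. The AMSE of the average of $x^{t+1},\dots,x^{t+N}$ tends to $\{q+(1-q)/N\}\delta\sigma^2$.*

(ii) *If $\pi\le\kappa$, the iterates converge to the minimizers of*
$$\mathcal L(x)=\sum_{i=1}^n\rho_\chi(Y_i-A_i^Tx)+\lambda\|x\|_1,\qquad \chi=b\Big(1-\frac\pi\kappa\Big),\quad\lambda=\frac{\kappa\theta}b .$$

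For the absolute deviation loss with $\kappa=\omega/\delta$, the number $\Lambda$ is the selected fraction of variables divided by $\omega$. There are three regimes.

* If RAMP selects fewer variables than the true model contains, it computes a penalized Huber estimator.
* If it selects equally many, it computes the penalized least absolute deviation estimator.
* If it selects more, all late iterates stay at the same positive distance from one another. Averaging them strictly reduces the error.

The last regime occurs for every signal when $\mathbb P(|Z|>\alpha)\ge\omega$, because $\pi\delta>\mathbb P(|Z|>\alpha)$.

## 5. Global Convergence

The two modifications of Section 3 together remove both kinds of failure.

**Theorem 4.** *Let Conditions (R), (D) and (A) hold, and let $0<\kappa<\min(1,1/\delta)$. Run the annealed algorithm with the balanced threshold from $x^0=0$. Then $\sigma_t^2$ converges to a positive fixed point of $\mathbb F$, and $\nu_t\to0$. The iterates converge to the minimizers of (2), for the original loss $\rho$ and*
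$$\lambda=\lim_{t\to\infty}\kappa\theta_t/b_t\in(0,\infty).$$

No symmetry, unimodality or density is required of the errors. The loss need not be smooth or strongly convex, and the sparsity need not lie below a phase transition. The user chooses the model size $\kappa n$, and $\kappa\hat\theta_t/\hat b_t$ estimates the matching penalty. The theorem gives no rate, and it does not assert that every $\lambda$ arises from some $\kappa$.

By Theorem 3, annealing does not help at a fixed point with $\Lambda>1$. Balancing alone is also insufficient.

**Proposition 2.** *Let $\rho$ and $W$ be as in Theorem 2, and fix $\delta$. If $\kappa$ is small, and $\mathbb EX^2$ is small enough given $\kappa$, then the plain algorithm with the balanced threshold cycles with period two.*

## 6. Numerical Examples

The following are rounded evaluations of the scalar formulas. They are not simulations and are not used in the proofs.

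Take $\rho(x)=|x|$, $W=\pm1$, $\alpha=0$ and $\delta=1/\kappa=10^4$. Starting from $\sigma_0^2=10^{-4}$, the next values of $\sigma_t^2$ are
$$9.3\times10^3,\quad1.5,\quad4.5\times10^{-4},\quad8.5\times10^3,\quad1.3,\quad4.4\times10^{-4}.$$

Next take the simulation setting of Bradic (2016), with $\delta=0.64$, $\omega=0.128$ and Gaussian errors, and use the absolute deviation loss. Here $\kappa=0.2$, $\mathbb V_\infty\approx1.39$, $\Gamma(0.5)\approx0.419$ and $\mathbb P(|Z|>1.5)\approx0.134$. For every $\alpha\in[0.5,1.5]$, the state evolution converges monotonically by Theorem 1, while the iterates fail to converge by Theorem 3. A plot of the mean squared error against $t$ would not reveal this failure.

## 7. Technical Proofs

Facts about soft thresholding and the three quoted theorems are collected in Section 7.5.

### 7.1 Proofs for Sections 2 and 4.1

**Proof of Lemma 1.** (i) The first sentence follows from standard properties of proximal maps and the uniqueness of the minimizer.

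Let $P=\mathrm{Prox}(z,b)=z-bu$ and $P'=\mathrm{Prox}(z,b')=z-b'u'$. Monotonicity of $\partial\rho$ gives
$$(P-P')^2=-b(P-P')(u-u')-(b-b')u'(P-P')\le L|b-b'|\,|P-P'|,$$
which is the Lipschitz bound in $b$.

We have $P=0$ exactly when $z\in b\,\partial\rho(0)$. Otherwise $z=P+b\rho'(P)$. Thus $P$ moves monotonically toward 0 as $b$ increases, and $|\Phi|$ is nondecreasing in $b$.

Let $\rho''$ be a one-sided derivative of $\rho'$, with $\rho''(0)=\infty$. A version of $\Phi'$ is
$$\Phi'(z;b)=1-\{1+b\rho''(P)\}^{-1}.$$
By (R), $\rho''$ is finite and nonincreasing in $|P|$ on each open half-line, so it has only countably many discontinuities. This gives the monotonicity and continuity claims.

(ii) The mean slope is strictly increasing in $b$. If $\rho''>0$ on an interval, this follows from the last formula, since $W+\sqrt vZ$ has a positive density. Otherwise $\Phi'$ is the indicator of the expanding interval $b\,\partial\rho(0)$.

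By Stein's identity, the mean slope equals $v^{-1/2}\mathbb E[Z\Phi(W+\sqrt vZ;b)]$. It is jointly continuous in $(v,b)$. It tends to 0 as $b\to0$ and to 1 as $b\to\infty$. Hence $b(v)$ exists and is unique and continuous, and $\mathbb V$ is continuous.

At the root, $\kappa\sqrt v=\mathbb E[Z\Phi]\le(\mathbb E\Phi^2)^{1/2}$ and
$$\mathbb E\Phi^2\le\mathbb E[(W+\sqrt vZ)\Phi]\le(\mathbb EW^2)^{1/2}(\mathbb E\Phi^2)^{1/2}+\kappa v .$$
These inequalities give (3).

Finally, suppose $\mathbb V(v_l)\to0$. Then $v_l\to0$. If $b(v_l)\to0$ along a subsequence, then $P\to W\ne0$ and $\Phi'\to0$ almost surely, contradicting the slope equation. So $b(v_l)\ge b_*>0$, and $\liminf\kappa^2\mathbb V(v_l)\ge\mathbb E\Phi(W;b_*)^2>0$. This is again a contradiction. ∎

**Proof of Proposition 1.** Let $S$ be the support of $x^{t+1}$, and let $\zeta$ be its sign vector on $S$. Let $J$ index the $\lceil\kappa n\rceil$ smallest $|z_i^t|$. Outside $J$, the score equals $\hat b_t\,\varsigma$ for a sign vector $\varsigma$. By (5),
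$$(x^{t+1}-x^t)_S=\kappa^{-1}\hat b_tA_{J^c,S}^T\,\varsigma+\kappa^{-1}A_{J,S}^T\Phi(z_J^t;\hat b_t)-\hat\theta_t\zeta .$$
Its norm is at least $\hat b_t$ times the distance from $A_{J^c,S}^T\varsigma$ to the span of $\zeta$ and the rows of $A_{J,S}$.

Fix $(S,\zeta,J,\varsigma)$ with $|S|\ge(\kappa+\varepsilon)n$, and condition on $A_{J,S}$. The squared distance is $1-|J|/n$ times a chi-square variable with $D\ge\varepsilon n/2$ degrees of freedom. Such a variable is at most $yD$ with probability at most $(ey)^{D/2}$. There are at most $3^{n+p}$ choices of $(S,\zeta,J,\varsigma)$. A union bound with $y$ small enough finishes the proof. ∎

### 7.2 Proofs for Section 4.2

**Proof of Lemma 2.** First run the algorithm with the deterministic parameters $b_t,\theta_t,\nu_t$, and with $\pi_t=\mathbb P(X^t\ne0)/\delta$ in place of $\|x^t\|_0/n$. Condition on the errors and the $\xi^t$. The resulting recursion is that of Result A, with
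$$u^{t+1}=h^t-x_0,\qquad v^t=W-\tilde z^t,\qquad \mathsf d_t=-1,\qquad\mathsf b_t=\pi_t,$$
$$e_0=-x_0,\qquad e_t(u)=\eta(x_0+u;\theta_{t-1})-x_0,\qquad g_t(v)=G(W+\nu_t\xi^t-v;b_t).$$
The required limits exist almost surely by (A), (D) and the law of large numbers. The value of $\mathsf d_t$ is correct because $\mathbb EG'(W+\sigma_tZ;b_t)=1$. All variances are positive. This proves the stated limit laws for the deterministic version.

We now compare the two versions by induction over the steps. Suppose that all vectors computed so far differ by $o_P(\sqrt n)$. The next parameter then converges, for the following reasons.

* In (6), the two mean squares converge to $\mathbb EW^2+\sigma_{t-1}^2$ and $\mathbb EW^2+\mathbb F(\sigma_{t-1}^2)$. Thus $\hat\nu_t\to\nu_t$.
* For each $b$, $\langle\Phi'(z^t;b)\rangle$ converges to the mean slope, because $\Phi'$ is bounded and almost everywhere continuous and the limit law has a density. The empirical slope is monotone in $b$ and its limit is strictly monotone. Thus $\hat b_t\to b_t$.
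* The variable $X+H_t$ has a positive density. Thus $\hat\theta_t\to\theta_t$ under either rule, and $\|x^{t+1}\|_0/n\to\pi_{t+1}$.

The maps $\Phi$ and $\eta$ are Lipschitz in both arguments, and $\|A\|_{\rm op}=O_P(1)$. Hence the next vectors also differ by $o_P(\sqrt n)$. ∎

For the absolute deviation loss, let $Q_v$ be the quantile function of $|W+\sqrt vZ|$. Then
$$b(v)=Q_v(\kappa),\qquad\kappa^2\mathbb V(v)=\int_0^1Q_v(\min(y,\kappa))^2\,dy .\tag{10}$$
The probability $\mathbb P(|a+Z|\le x)$ decreases in $|a|$. So $Q_v/\sqrt v$ decreases, as $v$ increases, to the quantile function of $|Z|$. Consequently
$$\mathbb V(v)/v\ \text{ is nonincreasing, with limit }\mathbb V_\infty .\tag{11}$$

**Proof of Theorem 1.** Write $\mathbb F=\mathbb M\circ\mathbb V$, with $\mathbb M$ as in Lemma 3.

(i) Let $v<v'$. If $\mathbb V(v')\le\mathbb V(v)$, then $\mathbb F(v')\le\mathbb F(v)$. Otherwise Lemma 3 and (11) give
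$$\mathbb F(v')/\mathbb F(v)<\mathbb V(v')/\mathbb V(v)\le v'/v .$$
Thus $\mathbb F(v)/v$ is strictly decreasing. By (16) and $\inf\mathbb V>0$, its limits at 0 and $\infty$ are $\infty$ and $\gamma\mathbb V_\infty$. This proves the claim about fixed points. If there is no fixed point, every orbit increases and can have no finite limit.

(ii) Use the distance $|\log(v/v')|$. By (8) and (11), $\mathbb V$ does not increase distances. By Lemma 3, $\mathbb M$ strictly decreases positive distances. So $\mathbb F$ moves every other point strictly closer to the fixed point $v_*$.

Along an orbit, the distance to $v_*$ therefore decreases to a limit. Any accumulation point $y$ has the same distance to $v_*$ as $\mathbb F(y)$, so $y=v_*$.

Now suppose $|W|$ has a nonincreasing density. Multiplying $W$ by an independent random sign does not change (10), so we may take $W$ symmetric and unimodal. By Wintner's theorem, $W+\sqrt vZ$ is also symmetric and unimodal. By Anderson's inequality, adding independent noise to it cannot increase the probability of a centered interval. Hence $Q_v$, $\mathbb V$ and $\mathbb F$ are nondecreasing in $v$. This gives (8) and monotone orbits.

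(iii) The function $\mathbb V$ is continuously differentiable. This follows from the implicit function theorem for $b(v)$ and from
$$\kappa^2\mathbb V(v)=\int_0^{b(v)}2x\,\mathbb P(|W+\sqrt vZ|>x)\,dx .$$
If (8) fails, there is $v_*$ with $E:=-v_*\mathbb V'(v_*)/\mathbb V(v_*)>1$. Take any $X$ with $\sigma_0^2<v_*(1-1/E)$, and put $u_*=\mathbb V(v_*)\ge v_*$.

As $\alpha$ goes from 0 to $\infty$, $\mathbb M(u_*)$ moves continuously from $u_*/\delta>v_*$ to $\sigma_0^2<v_*$. Choose $\alpha$ with $\mathbb M(u_*)=v_*$. Then $v_*$ is the fixed point. By Lemma 3,
$$-\mathbb F'(v_*)=E\,\frac{u_*\mathbb M'(u_*)}{v_*}\ge E\,\frac{\gamma u_*}{v_*}\ge E\Big(1-\frac{\sigma_0^2}{v_*}\Big)>1 .$$

It follows that $\mathbb F(\mathbb F(v))<v$ just to the left of $v_*$. The opposite inequality holds near 0, since $\inf\mathbb F>0$. So $\mathbb F\circ\mathbb F$ has a fixed point in $(0,v_*)$, which has least period two by (i). ∎

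**Proof of Theorem 2.** We use only the continuity of $\mathbb F$ and the following consequence of (16):
$$\tfrac12\gamma\mathbb V\le\mathbb F\le\gamma\mathbb V+\sigma_0^2 .\tag{12}$$
Put $a=\min(d^2/8,1)$ and $v_1=a3^{-k}$.

*Small variances.* Let $v\le a/\log(1/\kappa)$, so that $v<2$. Then
$$\mathbb P(|W+\sqrt vZ|\le d/2)\le\mathbb P\big(|Z|\ge d/(2\sqrt v)\big)\le e^{-d^2/(8v)}\le\kappa .$$
Thus $b(v)\ge d/2$. Since $(1-\kappa)b(v)^2\le\kappa^2\mathbb V(v)\le\mathbb EW^2+v$, we get
$$a\le\kappa^2\mathbb V(v)\le\mathbb EW^2+2 .\tag{13}$$

*Large variances.* The density of $|W+\sqrt{v_1}Z|$ is bounded below, by some $f_0>0$, between 0 and its median. Hence $b(v_1)\le\kappa/f_0$ and $\mathbb V(v_1)\le f_0^{-2}$ for all $\kappa\le1/2$. By (3) and (11), with $C=1/(f_0^2v_1)$,
$$v\le\mathbb V(v)\le Cv\qquad(v\ge v_1).\tag{14}$$

*The intervals.* Let $K=\max(C,\mathbb EW^2+2)+2$ and $c_0=v_1/(2K^k)$. Define
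$$I_j=[a3^{-j}\ell_j,\ K^j\ell_j]\quad(1\le j<k),\qquad I_0=[\min(\sigma_0^2,v_1\ell_k),\ K^k(\ell_k+\sigma_0^2)].$$
These satisfy (ii), and $\sigma_0^2\in I_0$.

By (9), $\gamma=\ell_k/\ell_{k-1}\le c_0/\log2$. So $K^k\gamma<v_1$, and likewise $\max I_0<v_1$. Hence the intervals are disjoint and ordered as stated. We also have $\ell_j\ge1\ge\sigma_0^2$ for $1\le j<k$. Estimate (13) applies on $I_0$, and (14) applies on the other intervals. Therefore (12) gives
$$\mathbb F(I_0)\subset[\tfrac a2\ell_1,\ (\mathbb EW^2+3)\ell_1],\qquad \mathbb F(I_j)\subset[\tfrac a23^{-j}\ell_{j+1},\ CK^j\ell_{j+1}+\sigma_0^2]\quad(1\le j<k).$$
Each of these sets lies in the interior of the next interval. This proves (i).

The $k$-th iterate of $\mathbb F$ maps $I_0$ into itself, so it has a fixed point $y_0\in I_0$. The orbit $y_j\in I_j$ has least period $k$. If $k\ge3$, then $y_1\ge y_{k-2}>y_{k-1}>y_0$. Result C applies at the point $y_{k-2}$, which proves (iii). ∎

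**Proof of Corollary 1.** (i) The Gaussian tail gives $\gamma=\kappa^{\beta+o(1)}$, so $\ell_j=\kappa^{j\beta-2+o(1)}$. Since $(k-1)\beta<2<k\beta$, condition (9) holds for small $\omega$.

(ii) Apply Theorem 2 with $W=\pm1$, $\alpha=0$, $\kappa=\gamma=1/\delta$ and $k=3$. Then $(\ell_1,\ell_2,\ell_3)=(\delta,1,1/\delta)$, and (9) holds for large $\delta$. Fix such a $\delta$ and the resulting intervals.

Let $\Phi_\nu$ be the effective score of the smooth loss. The map of Donoho and Montanari sends $v$ to $\delta\,\mathbb E\Phi_\nu(W+\sqrt{v+\nu^2}Z;b)^2$, where $b$ makes the mean slope equal to $1/\delta$.

Suppose that, along a sequence $\nu_l\to0$, this map sends some $v_l\in I_j$ outside $I_{(j+1)\bmod3}$. Let $b_l$ be the corresponding roots. Pass to a subsequence with $v_l\to v$ and $b_l\to b\in[0,\infty]$.

Then $\Phi_{\nu_l}(z;b_l)$ converges to $z$ clipped to $[-b,b]$. For finite $b$, this follows from local uniform convergence of the proximal objectives. For $b=\infty$, it follows from the bound $b_l(|P|-\nu_l)\le z^2/2$ on the proximal point $P$.

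The scores are 1-Lipschitz and vanish at 0. Stein's identity and dominated convergence therefore give $\mathbb P(|W+\sqrt vZ|\le b)=1/\delta$, that is, $b=b(v)$. The images of $v_l$ thus converge to $\mathbb F(v)$. This point is interior to $I_{(j+1)\bmod3}$, a contradiction. ∎

### 7.3 Proofs for Section 4.3

**Proof of Theorem 3.** Since $0\le\Phi'\le1$ and $\mathbb E\Phi'=\kappa$, we have $\mathbb EG'^2\le1/\kappa$. Equality holds when $\Phi'\in\{0,1\}$. Note also that $\nu_t\to0$ and $\theta>0$.

*Part (i).* Let $(Z,Z')$ be standard normal with correlation $c$. For $t<u$ define
$$\mathcal G_{t,u}(c)=\frac{\mathbb E\,G(W+\sigma_tZ;b_t)\,G(W+\sigma_uZ';b_u)}{\tau_t\tau_u},$$
$$\mathcal E_{t,u}(c)=\frac{\mathbb E(\eta(X+\tau_tZ;\theta_t)-X)(\eta(X+\tau_uZ';\theta_u)-X)}{\delta\sigma_{t+1}\sigma_{u+1}} .$$
Both map $[-1,1]$ into itself. Put $\mathcal H_{t,u}=\mathcal E_{t,u}\circ\mathcal G_{t,u}$. By Lemma 2, the correlations $c_{t,u}$ of $S_t$ and $S_u$ satisfy
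$$c_{t+1,u+1}=\mathcal H_{t,u}(c_{t,u}).$$

Gaussian integration by parts gives
$$\mathcal G'_{t,u}(c)=\frac{\sigma_t\sigma_u}{\tau_t\tau_u}\,\mathbb E\,G'(W+\sigma_tZ;b_t)\,G'(W+\sigma_uZ';b_u),$$
and an analogous formula for $\mathcal E'_{t,u}$. These derivatives are continuous on $[-1,1]$ and positive in its interior. By Lemma 1 and dominated convergence, the factors in all these expectations converge in $L^2$ as $t,u\to\infty$. Hence $\mathcal H_{t,u}\to\mathcal H=\mathcal E\circ\mathcal G$ in $C^1[-1,1]$, uniformly in $u>t$. Here $\mathcal E$ and $\mathcal G$ use the limiting parameters. We have $\mathcal H(1)=1$ and $\mathcal H'(1)=\Lambda$.

Hermite expansions, conditional on $W$ and $X$, show that $\mathcal H(c)=\sum_{j\ge0}a_jc^j$ with $a_j\ge0$ and $\sum_ja_j=1$. Moreover $a_0\ge\mathcal E(0)>0$, because soft thresholding is biased at every nonzero mean.

Let $q$ be the smallest fixed point of $\mathcal H$ in $[0,1]$. Convexity and analyticity show that $q=1$ exactly when $\Lambda\le1$, and that $\mathcal H(c)<c$ on $(q,1)$. We also have $\mathcal H(c)>c$ on $[-1,q)$. For $c\le0$ this follows from $\mathcal H(c)\ge a_0+(1-a_0)c$.

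Let $\underline c_t$ and $\bar c_t$ be the infimum and supremum of $c_{t,u}$ over $u>t$. Since $\mathcal H$ is increasing, $l=\liminf\underline c_t$ satisfies $l\ge\mathcal H(l)$. Hence $l\ge q$. This settles the case $\Lambda\le1$.

Now let $\Lambda>1$. We first show that $\bar c_t<1$ for each $t$. For $t=0$, the Cauchy–Schwarz inequality gives
$$c_{0,u}^2\le\frac{\mathbb E\big(\mathbb E[X^u-X\mid X]\big)^2}{\delta\sigma_u^2}.$$
The right side is below 1 for each $u$ and tends to $\mathcal E(0)<1$. If $\bar c_t<1$, strict monotonicity gives $\mathcal H_{t,u}(\bar c_t)<1$ for each $u$, and also for the limiting parameters at $u=\infty$. So $\bar c_{t+1}<1$.

Choose $c_1<1$ and $t_0$ such that $\mathcal H'_{t,u}\ge1$ on $[c_1,1]$ whenever $u>t\ge t_0$. Since $\mathcal H_{t,u}(1)\le1$, we have $\mathcal H_{t,u}(c)\le c$ on that interval. Thus $\bar c_t\le\max(c_1,\bar c_{t_0})<1$ for all $t\ge t_0$. The number $l'=\limsup\bar c_t$ satisfies $l'\le\mathcal H(l')$ and $l'<1$. Hence $l'\le q$.

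In both cases, $c_{t,u}\to q$ uniformly in $u>t$. By Lemma 2,
$$\mathbb E(X^t-X)^2\to\delta\sigma^2,\qquad\mathbb E(X^t-X)(X^u-X)\to q\delta\sigma^2 .$$
Both claims in (i) follow by expanding squares.

*Part (ii).* We show that a sublevel set of $\mathcal L$ containing $x^t$ lies in a thin spherical shell. Convexity will then force it to have small diameter.

*Step 1: the value at the iterates.* Put $\mu=\kappa/b$, so that $\lambda=\mu\theta$, and let
$$U=\Phi(W+\sigma Z;b)/b,\qquad T=W+\sigma Z-\pi G(W+\sigma Z;b),\qquad X^*=\eta(X+\tau Z;\theta).$$
Then $\mathbb EU^2=\mu^2\tau^2$ and $\mathbb E[UZ]=\mu\sigma$. Also $T=P+\chi U$, where $P=\mathrm{Prox}(W+\sigma Z,b)$ and $U\in\partial\rho(P)$. Hence $U\in\partial\rho_\chi(T)$. Writing $\rho_\chi^*$ for the convex conjugate, we get $\rho_\chi(T)=UT-\rho_\chi^*(U)$.

Since $\Lambda\le1$, part (i) gives $c_{t-1,t}\to1$. By (4) and Lemma 2, the limiting empirical law of $Y-Ax^t$ then tends to the law of $T$. As $n\to\infty$ and then $t\to\infty$, the value $\mathcal L(x^t)/n$ tends to
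$$L_*=K_*+\mu\big(\sigma^2-\pi\tau^2+\delta^{-1}\theta\,\mathbb E|X^*|\big),\qquad K_*=\mathbb E[UW-\rho_\chi^*(U)] .$$
In the same limit, $\|x^t-x_0\|_2^2/n\to\sigma^2$.

*Step 2: a lower bound on spheres.* Fix $r>0$, and write $x=x_0+w$ with $\|w\|_2=r\sqrt n$. For any compact box $\mathcal U$ in the domain of the conjugate,
$$\mathcal L(x)\ge\max_{u\in\mathcal U}\Big\{-u^TAw+u^TW-\sum_i\rho_\chi^*(u_i)\Big\}+\lambda\|x_0+w\|_1 .$$
The function $\rho_\chi^*$ is continuous on compact intervals in its domain. We may therefore apply Result B conditionally on $W$. It replaces $-u^TAw$ by $r\,g^Tu-n^{-1/2}\|u\|_2\,\tilde g^Tw$, with independent standard Gaussian vectors $g$ and $\tilde g$.

In the resulting problem, use the test vector $u_i=\Phi(W_i+\sigma g_i;b)/b$. We can choose deterministic boxes $\mathcal U=\mathcal U_n$ that contain it with probability tending to one. By the law of large numbers, the objective at this vector, divided by $n$, equals
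$$K_*+\mu\sigma r+\frac\mu n\big(-\tau\tilde g^Tw+\theta\|x_0+w\|_1\big)+o_P(1),$$
uniformly on the sphere.

For $a>0$, add and subtract $a\|w\|_2^2/2$ inside the bracket, and minimize coordinatewise. With
$$D(a)=\delta^{-1}\mathbb E\min_y\{\tfrac a2y^2-\tau Zy+\theta|X+y|\},$$
we obtain
$$\frac1n\min_{\|w\|_2=r\sqrt n}\mathcal L(x_0+w)\ge K_*+\mu\big(\sigma r+D(a)-\tfrac a2r^2\big)-o_P(1).\tag{15}$$

*Step 3: the bound is strict when $r\ne\sigma$.* The minimizer in $D(a)$ is $y=\{\eta(aX+\tau Z;\theta)-aX\}/a$. In the notation of Lemma 3, this gives
$$2a^2D'(a)=\delta^{-1}\tau^2\,\mathbb E\,m(aX/\tau;\theta/\tau).$$
The right side is strictly increasing in $a$ and equals $\sigma^2$ at $a=1$. Integrating, we find
$$D(a)>D(1)+\tfrac12\sigma^2(1-1/a)\qquad(a\ne1).$$
Stein's identity gives $D(1)=\sigma^2/2-\pi\tau^2+\delta^{-1}\theta\,\mathbb E|X^*|$. Now take $a=\sigma/r$ in (15). For $r\ne\sigma$, the deterministic part of the bound strictly exceeds
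$$K_*+\mu\{D(1)+\sigma^2/2\}=L_* .$$

*Step 4: conclusion.* Fix $\varepsilon\in(0,\sigma)$. By Steps 2 and 3, there is $\zeta>0$ such that $\mathcal L>n(L_*+\zeta)$ on both spheres of radii $(\sigma\pm\varepsilon)\sqrt n$ about $x_0$, with probability tending to one. By Step 1, for large $t$ and with probability tending to one, $x^t$ lies between these spheres and $\mathcal L(x^t)\le n(L_*+\zeta)$.

On these events, the convex set $\{\mathcal L\le n(L_*+\zeta)\}$ contains $x^t$ and all minimizers, and it lies between the spheres. If it contains $x_0+w$ and $x_0+w'$, it also contains their midpoint. Hence
$$\|w-w'\|_2^2=2\|w\|_2^2+2\|w'\|_2^2-4\big\|\tfrac{w+w'}2\big\|_2^2\le16\sigma\varepsilon n .$$
Since $\varepsilon$ is arbitrary, the proof is complete. ∎

### 7.4 Proofs for Section 5

Define $\alpha_\kappa>0$ by $\mathbb P(|Z|>\alpha_\kappa)=\kappa\delta$, and put $\gamma_\kappa=\Gamma(\alpha_\kappa)/\delta$. By Lemma 3, $\gamma_\kappa<\kappa$. The balanced threshold satisfies $\theta/\tau\ge\alpha_\kappa$. Thus (16) gives $\mathbb F\le\gamma_\kappa\mathbb V+\sigma_0^2$.

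**Proof of Theorem 4.** Write $v_t=\sigma_t^2$.

*The orbit stays in a compact subset of $(0,\infty)$.* By (3),
$$\limsup_{v\to\infty}\mathbb F(v)/v\le\gamma_\kappa/\kappa<1 .$$
On the other hand, $\tau^2\ge\tau_{\min}^2:=\inf\mathbb V>0$. So $\delta\,\mathbb F(v)$ is at least the Bayes risk for estimating $X$ from $X+\tau_{\min}Z$. This risk is positive because $X$ is not constant.

Hence $v_t\ge v_-:=\min(v_0,\inf\mathbb F)>0$. Choose $v_+\ge v_0$ with $\mathbb F(v)\le v$ for $v\ge v_+$. By induction, $v_t\le\max(v_+,\max_{[v_-,v_+]}\mathbb F)$.

*The orbit converges.* The argument is similar to the one for averaged iterations on an interval in Franks and Marzec (1971). Suppose $l=\liminf v_t<l'=\limsup v_t$. For each $y\in(l,l')$, there are infinitely many $t$ with $v_t\ge y>v_{t+1}$. At these times, (7) gives
$$y\le v_t<y+\epsilon_{t+1},\qquad\mathbb F(v_t)<y .$$
By continuity, $\mathbb F(y)\le y$ for all $y\in[l,l']$.

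Fix $y\in(l,l')$. Since $\mathbb F(l)\le l<y$, there is $\zeta>0$ with $\mathbb F\le y$ on $[l-\zeta,y]$. For large $t$ we have $v_t\ge l-\zeta$, and then $v_t\le y$ implies $v_{t+1}\le y$. This forces $l'\le y$, a contradiction. So $v_t$ converges to some $v_*>0$.

*The limit is a fixed point.* By (7), $\mathbb F(v_*)\le v_*$. If the inequality were strict, then $v_{t+1}=v_t-\epsilon_{t+1}$ for all large $t$. This is impossible because $\sum_t\epsilon_t=\infty$. Hence $\mathbb F(v_*)=v_*$ and $\nu_t\to0$.

The balanced threshold gives $\pi=\kappa$. Theorem 3(ii) therefore applies with $\chi=0$. ∎

**Proof of Proposition 2.** As $\alpha\to\infty$, we have $\Gamma(\alpha)\sim2\mathbb P(|Z|>\alpha)/\alpha^2$. Thus $\gamma_\kappa\sim\kappa/\log(1/\kappa)$ as $\kappa\to0$. With $\gamma=\gamma_\kappa$ we get $\ell_1\to\infty$ and $\ell_2\sim\log^{-2}(1/\kappa)$. So (9) holds with $k=2$ when $\kappa$, and then $\mathbb EX^2$, are small.

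For fixed $\kappa$, the ratio $\theta/\tau$ tends to $\alpha_\kappa$ as $\mathbb EX^2\to0$. The convergence is uniform in $v$, since $\tau\ge\tau_{\min}$. By (16), the bounds (12) then hold with $\gamma=\gamma_\kappa$. The proof of Theorem 2 applies without change. ∎

### 7.5 Auxiliary results

The following facts are standard; see Donoho and Johnstone (1994) and Bayati and Montanari (2012).

**Lemma 3.** *Let $m(y;\alpha)=\mathbb E(\eta(y+Z;\alpha)-y)^2$ with $\alpha>0$. As a function of $y^2$, it is strictly increasing and concave, with slope at most 1. Also $m(0;\alpha)=\Gamma(\alpha)<\mathbb P(|Z|>\alpha)$. For every threshold $\theta\ge0$,*
$$\delta^{-1}\Gamma(\theta/\tau)\,\mathbb V(v)\le\mathbb F(v)\le\delta^{-1}\Gamma(\theta/\tau)\,\mathbb V(v)+\sigma_0^2 .\tag{16}$$
*The function $\mathbb M(u)=\delta^{-1}u\,\mathbb E\,m(X/\sqrt u;\alpha)$ is continuously differentiable, with $\mathbb M'\ge\gamma$, and $\mathbb M(u)/u$ is strictly decreasing.*

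**Proof.** Differentiation gives $\partial m/\partial(y^2)=\mathbb P(|y+Z|\le\alpha)$. This lies in $(0,1)$ and decreases in $|y|$. The claims about the shape of $m$, the bounds (16), and the monotonicity of $\mathbb M(u)/u$ follow. The case $\theta=0$ of (16) is immediate.

Concavity gives $m-y^2\,\partial m/\partial(y^2)\ge\Gamma(\alpha)$, and hence $\mathbb M'\ge\gamma$. Finally, $\Gamma(\alpha)<\mathbb E[Z\eta(Z;\alpha)]=\mathbb P(|Z|>\alpha)$. ∎

**Result A** (Berthier, Montanari and Nguyen, 2020, Theorem 1 and Corollary 2, extending Bayati and Montanari, 2011). Let $A$ be as in (A). Let $e_t:\mathbb R^p\to\mathbb R^p$ and $g_t:\mathbb R^n\to\mathbb R^n$ be deterministic and Lipschitz uniformly in $n$, with $e_0$ constant and $g_{-1}=0$. Consider
$$v^t=Ae_t(u^t)-\mathsf b_tg_{t-1}(v^{t-1}),\qquad u^{t+1}=A^Tg_t(v^t)-\mathsf d_te_t(u^t).$$
Assume that $n^{-1}\mathbb E\,e_t^Te_{t'}$ and $n^{-1}\mathbb E\,g_t^Tg_{t'}$ have finite limits at all centered, jointly Gaussian arguments with covariance $\Sigma\otimes I$. Define centered Gaussian families $(\bar u^t)$ and $(\bar v^t)$, with i.i.d. coordinates, by
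$$\mathbb E\bar v_1^t\bar v_1^{t'}=\lim n^{-1}\mathbb E\,e_t(\bar u^t)^Te_{t'}(\bar u^{t'}),\qquad \mathbb E\bar u_1^{t+1}\bar u_1^{t'+1}=\lim n^{-1}\mathbb E\,g_t(\bar v^t)^Tg_{t'}(\bar v^{t'}).$$
Assume that their variances are positive, that $\mathsf b_t-n^{-1}\mathbb E\operatorname{div}e_t(\bar u^t)\to0$, and that $\mathsf d_t-n^{-1}\mathbb E\operatorname{div}g_t(\bar v^t)\to0$. Then every uniformly pseudo-Lipschitz function of finitely many iterates differs by $o_P(1)$ from its expectation at the Gaussian vectors.

**Result B** (Gordon's inequality, in the form of Thrampoulidis, Oymak and Hassibi, 2014, Theorem II.1(i)). Let $\mathbf G,g,\tilde g$ have independent standard normal entries. Let $\psi$ be continuous on a product $\mathcal S\times\mathcal U$ of compact sets. For every real $c$,
$$\mathbb P\Big(\min_{w\in\mathcal S}\max_{u\in\mathcal U}\{u^T\mathbf Gw+\psi(w,u)\}<c\Big)\le2\,\mathbb P\Big(\min_{w\in\mathcal S}\max_{u\in\mathcal U}\{\|w\|_2g^Tu+\|u\|_2\tilde g^Tw+\psi(w,u)\}\le c\Big).$$

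**Result C** (Li and Yorke, 1975, Theorem 1). Let $F$ be a continuous map of an interval into itself. Suppose that $F^3(y)\ge y>F(y)>F^2(y)$ for some $y$, where powers denote iterates. Then $F$ has points of every least period. It also has an uncountable scrambled set: for distinct $y',y''$ in this set, $|F^t(y')-F^t(y'')|$ has lower limit zero and positive upper limit.
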